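\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\emp}{\mathrm{emp}_N}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} #2\par}

\title{A short proof of the Poisson limit\\ in weakly interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

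\begin{abstract}
We consider $N$ confined particles whose interaction kernel has a positive, integrable Fourier transform and whose equilibrium measure has finite entropy. We give a short proof, based on one entropy identity, that the local point process converges to a Poisson process, in measure with respect to the centering point, whenever the inverse temperature satisfies $N^{-1}\ll\beta\ll1$. Padilla-Garza, Peilen and Thoma stated this limit for $N^{-1}\ll\beta\ll N^{-1/2}$ and almost every centering point. Almost everywhere convergence follows from our result along subsequences. We show by a one-dimensional example that it can fail along the full sequence, so their statement needs this correction. In their temperature range, we also prove convergence along the full sequence at every point where the thermal equilibrium measure converges on the microscopic scale.
\end{abstract}

\section{Introduction and motivation}

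Consider $N$ particles $X_N=(x_1,\dots,x_N)\in(\R^d)^N$ with a pair interaction $g:\R^d\to\R$ and a confining potential $V:\R^d\to\R$. Their Hamiltonian and their Gibbs measure at inverse temperature $\beta=\beta_N$ are
\begin{equation}
\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad
\mathrm d\P_{N,\beta}=\frac{1}{Z_{N,\beta}}e^{-\beta\mathcal H_N(X_N)}\dd X_N .
\end{equation}
We study the configuration seen from a point $x^*\in\R^d$ at the scale of the interparticle distance, that is, the local point process
\begin{equation}
\Xi_{x^*}:=\sum_{i=1}^N\delta_{N^{1/d}(x_i-x^*)} .
\end{equation}

The macroscopic picture depends on $\theta:=N\beta$. Write $\En(\mu):=\iint g(x-y)\dd\mu(x)\dd\mu(y)$ and $\ent[\mu]:=\int\mu\log\mu$, with $\ent[\mu]=\infty$ if $\mu$ has no density. The empirical measure $\emp:=\frac1N\sum_i\delta_{x_i}$ is described by the equilibrium measure $\mu_V$ when $\theta\to\infty$, and by the thermal equilibrium measure $\mu_\theta$ when $\theta$ is fixed. These are the probability measures
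\begin{equation}
\mu_V:=\operatorname*{argmin}_\mu\Big(\En(\mu)+\int V\dd\mu\Big),\qquad
\mu_\theta:=\operatorname*{argmin}_\mu\Big(\En(\mu)+\int V\dd\mu+\frac1\theta\ent[\mu]\Big).
\end{equation}

At the microscopic level, Lambert \cite{Lam} proved a Poisson limit for general interactions when $\theta$ has a finite limit, following work on $\beta$-ensembles \cite{BGP,NT}. Padilla-Garza, Peilen and Thoma \cite{PPT} treated the range $N^{-1}\ll\beta\ll N^{-1/2}$ for the bounded kernels that they call weakly interacting. They later treated the two-dimensional Coulomb gas in nearly the same range \cite{PPT2}. For that gas, Thoma \cite{Tho} showed that limit points are mixed Poisson processes whenever $\beta\to0$. For Coulomb and Riesz gases, Poisson behaviour of spatially averaged processes is known through large deviations and specific relative entropy \cite{Leb,AS}.

The argument of \cite{PPT} has several stages. It proves $\mu_\theta\to\mu_V$ by $\Gamma$-convergence and a maximal inequality. It then splits the Hamiltonian around $\mu_\theta$, and estimates in turn the tails of the potential field, its Laplace transform, ratios of partition functions, and the correlation functions of every order.

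Our proof uses a single object, the conditional density $p$ of one particle given all the others. Testing $\log p$ against $p-\mu_V$ and using exchangeability gives an exact identity, which forces $p\to\mu_V$ in $L^1$. The particles can then be replaced, one at a time, by independent Poisson processes. No partition function, correlation function or thermal equilibrium measure is needed. Under the hypotheses of \cite{PPT} on $g$ and $V$, the proof covers the whole range $N^{-1}\ll\beta\ll1$ proposed in \cite[Remark 2.6]{PPT}.

The convergence we obtain is in measure with respect to $x^*$, whereas \cite[Theorem 1]{PPT} is stated for almost every $x^*$. If that statement is read along the full sequence of integers $N$, it is false. We give a counterexample in the Appendix, which plays no part in the proof of the Poisson limit.

\section{Main results}

The hypotheses are those of \cite{PPT}. We identify a measure with its density when it has one.

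\begin{definition}
The kernel $g$ is \emph{weakly interacting} if it is even and $g(x)=\int e^{2\pi ix\cdot\xi}\,\widehat g(\xi)\dd\xi$, where $\widehat g\in L^1$ and $\widehat g>0$ a.e. The potential $V$ is \emph{admissible} if it is lower semicontinuous, tends to $+\infty$ at infinity, and satisfies $\int e^{-\alpha_0V}<\infty$ for some $\alpha_0>0$.
\end{definition}

Without the last condition the Gibbs measure does not exist. We always take $\theta>\alpha_0$.

\begin{definition}
We denote by $p$ the conditional density of $x_1$ given $x_2,\dots,x_N$ under $\P_{N,\beta}$:
\begin{equation}\label{eq:p}
p(x)\propto\exp\Big(-\theta V(x)-2\beta\sum_{j=2}^Ng(x-x_j)\Big).
\end{equation}
We write $\Pi_\lambda$ for the Poisson process of constant intensity $\lambda\ge0$. For a compact set $K\subset\R^d$, the total variation distance on $K$ between two point processes is
\[
d_K(\Xi,\Xi'):=\sup_{0\le F\le1}\big|\E F(\Xi|_K)-\E F(\Xi'|_K)\big|,
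\]
where $F$ ranges over measurable functions of finite configurations in $K$.
\end{definition}

Convergence in $d_K$ for all $K$ implies weak convergence, as one sees by taking $F(\omega)=e^{-\int f\dd\omega}$ with $f\ge0$ compactly supported. Our proof consists of two propositions, proved in Sections \ref{s:cond} and \ref{s:replace}.

\begin{proposition}[Convergence of the conditional density]\label{p:cond}
Let $g$ be weakly interacting and $V$ admissible, with $\ent[\mu_V]<\infty$. If $\theta\to\infty$ and $\beta\to0$, then $\E\|p-\mu_V\|_{L^1}\to0$.
\end{proposition}

\begin{proposition}[Poisson approximation]\label{p:replace}
Let $g$ be weakly interacting and $V$ admissible. For every $x^*\in\R^d$, $\lambda\ge0$ and compact $K$,
\begin{equation}\label{eq:replace}
d_K(\Xi_{x^*},\Pi_\lambda)\le\int_K\E\big|p(x^*+N^{-1/d}y)-\lambda\big|\dd y+\frac{2\lambda^2|K|^2}{N}.
\end{equation}
\end{proposition}

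Integrating \eqref{eq:replace} in $x^*$ gives the main result; see Section \ref{s:main}.

\begin{theorem}[Poisson limit]\label{t:main}
Let $g$ be weakly interacting and $V$ admissible, with $\ent[\mu_V]<\infty$. If $N^{-1}\ll\beta\ll1$, then for every compact $K$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\int_{\R^d}d_K\big(\Xi_{x^*},\Pi_{\mu_V(x^*)}\big)\dd x^*=0 .
\end{equation}
In particular, every subsequence has a further subsequence along which, for a.e.\ $x^*$, the process $\Xi_{x^*}$ converges to the Poisson process of intensity $\mu_V(x^*)$.
\end{theorem}

The next two results describe what happens at a fixed $x^*$ along the full sequence. Theorem \ref{t:main} depends on neither. They are proved in Sections \ref{s:point} and \ref{s:counter}.

\begin{theorem}[A fixed centering point]\label{t:point}
Let $g$ be weakly interacting and $V$ admissible, and put $\varepsilon_N:=e^{9g(0)\beta\sqrt N}-1$. For every $x^*\in\R^d$, $\lambda\ge0$ and compact $K$,
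\begin{equation}\label{eq:point}
d_K(\Xi_{x^*},\Pi_\lambda)\le(1+\varepsilon_N)\int_K\big|\mu_\theta(x^*+N^{-1/d}y)-\lambda\big|\dd y+\varepsilon_N\lambda|K|+\frac{2\lambda^2|K|^2}{N}.
\end{equation}
Hence, if $\ent[\mu_V]<\infty$ and $N^{-1}\ll\beta\ll N^{-1/2}$, then $\Xi_{x^*}$ converges to $\Pi_{\mu_V(x^*)}$ along the full sequence at every $x^*$ such that
\begin{equation}\label{eq:micro}
\mu_\theta(x^*+N^{-1/d}\,\cdot\,)\to\mu_V(x^*)\quad\text{in }L^1_{\mathrm{loc}}(\R^d).
\end{equation}
\end{theorem}

\begin{theorem}[Subsequences cannot be avoided]\label{t:counter}
In dimension $d=1$ there exist a weakly interacting $g>0$, a continuous admissible $V\ge0$ with $\ent[\mu_V]<\infty$, and a sequence $N^{-1}\ll\beta_N\le N^{-2/3}$ with the following property. For all $x^*$ in a set of positive Lebesgue measure, $\Xi_{x^*}$ does not converge weakly to $\Pi_{\mu_V(x^*)}$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
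The words ``for a.e.\ $x^*$'' in \cite[Theorem 1]{PPT} come from \cite[Lemma 3.6]{PPT}, which asserts \eqref{eq:micro} almost everywhere. Step 3 of the proof of that lemma shows that the set of points where the error exceeds a given $\epsilon$ has measure tending to zero. This is convergence in measure, which gives almost everywhere convergence only along subsequences.

Theorem \ref{t:main} proves the Poisson limit in this sense, in a stronger topology and for a wider range of $\beta$. Theorem \ref{t:point} proves it at every point where the conclusion of that lemma holds. Theorem \ref{t:counter} shows that the literal statement cannot be recovered. In our example $N\beta_N$ grows very slowly, and we make no claim about the literal statement for a prescribed sequence such as $\beta=N^{-s}$.
\end{remark}

\section{Preliminaries}

From now on $g$ is weakly interacting and $V$ is admissible. We need three standard facts.

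\medskip\noindent\textbf{Energy.} The kernel $g$ is continuous and $|g|\le g(0)$. For a finite signed measure $\sigma$, put $h^\sigma:=g*\sigma$. Then
\[
\En(\sigma)=\int h^\sigma\dd\sigma=\int\widehat g\,|\widehat\sigma|^2>0\quad\text{unless }\sigma=0 .
\]
For fixed $\sigma$, the map $\nu\mapsto\En(\nu-\sigma)$ is thus convex and weakly continuous on probability measures.

\medskip\noindent\textbf{Entropy.} For probability measures $\nu$ and $\gamma$, let $\ent[\nu|\gamma]:=\int\log\frac{\mathrm d\nu}{\mathrm d\gamma}\dd\nu\in[0,\infty]$ be the relative entropy. As a function of $\nu$ it is convex and weakly lower semicontinuous, and its sublevel sets are weakly compact \cite[Lemma 1.4.3]{DE}. Pinsker's inequality states that $\|\nu-\gamma\|_{L^1}^2\le2\,\ent[\nu|\gamma]$.

\medskip\noindent\textbf{Equilibrium.} The function $\zeta:=2h^{\mu_V}+V-\int(2h^{\mu_V}+V)\dd\mu_V$ differs from $V$ by a bounded function, and
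\begin{equation}\label{eq:EL}
\zeta\ge0,\qquad\int\zeta\dd\mu_V=0 .
\end{equation}
Indeed, $\zeta(x)$ is the derivative at $t=0^+$, along $(1-t)\mu_V+t\delta_x$, of the functional that $\mu_V$ minimizes.

\section{Proof of Proposition \ref{p:cond}}\label{s:cond}

Write $\mu:=\mu_V$. By Pinsker's inequality, it suffices to show that $\E\,\ent[\mu|p]\to0$.

\begin{proof}
Let $\gamma$ be the probability density proportional to $e^{-\alpha_0\zeta}$. By \eqref{eq:EL} and the hypothesis $\ent[\mu]<\infty$, the number $\ent[\mu|\gamma]$ is finite.

\step{1}{An entropy identity.}
Adding and subtracting the term $j=1$ in \eqref{eq:p} gives
\begin{equation}\label{eq:logp}
\log\frac p\gamma(x)=c-(\theta-\alpha_0)\zeta(x)-2\theta\,h^{\emp-\mu}(x)+2\beta g(x-x_1),
\end{equation}
where $c$ does not depend on $x$. We integrate both sides against $\delta_{x_1}-\mu$, which removes $c$, and take expectations. All terms are integrable, because $\log p+\theta\zeta$ is bounded for fixed $N$ and $\beta$, and $\zeta e^{-\theta\zeta}\in L^1$.

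The function $p$ depends only on $x_2,\dots,x_N$, and given these, $x_1$ has law $p$. So the left side yields
\[
\E\int(p-\mu)\log\frac p\gamma=\E\,\ent[p|\gamma]+\E\,\ent[\mu|p]-\ent[\mu|\gamma].
\]
On the right side, exchangeability lets us replace $\delta_{x_1}$ by $\emp$ in the field term:
\[
\E\int h^{\emp-\mu}\dd(\delta_{x_1}-\mu)=\E\,\En(\emp-\mu).
\]
Since $\int\zeta\dd\mu=0$, we obtain
\begin{equation}\label{eq:identity}
\begin{split}
\E\,\ent[\mu|p]+\E\,\ent[p|\gamma]+(\theta-\alpha_0)\E\,\zeta(x_1)&+2\theta\,\E\,\En(\emp-\mu)\\
&=\ent[\mu|\gamma]+2\beta\,\E\big[g(0)-h^\mu(x_1)\big].
\end{split}
\end{equation}

\step{2}{Passing to the limit.}
Let $\rho=\E\,p=\E\,\emp$ be the law of $x_1$. Using $\zeta\ge0$ and Jensen's inequality in \eqref{eq:identity}, we get
\begin{equation}\label{eq:ineq}
\E\,\ent[\mu|p]+\ent[\rho|\gamma]+2\theta\,\En(\rho-\mu)\le\ent[\mu|\gamma]+4\beta g(0).
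\end{equation}
The three terms on the left are nonnegative, and the right side is bounded. Hence $\rho$ stays in a weakly compact set, and $\En(\rho-\mu)\to0$ because $\theta\to\infty$. Every limit point $\rho'$ satisfies $\En(\rho'-\mu)=0$, so $\rho\to\mu$ weakly. Lower semicontinuity gives $\liminf\ent[\rho|\gamma]\ge\ent[\mu|\gamma]$. Since $\beta\to0$, \eqref{eq:ineq} now forces $\E\,\ent[\mu|p]\to0$.
\end{proof}

Lower semicontinuity and Pinsker's inequality are combined in a similar way, for $\mu_\theta$, in \cite[Lemma 3.6]{PPT}. For a different use of conditional laws and exchangeability in entropy bounds for mean-field Gibbs measures, see \cite{Lac}.

\section{Proof of Proposition \ref{p:replace}}\label{s:replace}

We prove \eqref{eq:replace} by Lindeberg's replacement method. The bound is a point process version of those of Freedman \cite{Fre} and Serfling \cite{Ser} for dependent events. Related bounds for Gibbs processes are obtained by Stein's method in \cite{SS}.

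\begin{proof}
Let $\chi_i$ be the restriction of $\delta_{N^{1/d}(x_i-x^*)}$ to $K$. Let $\eta_1,\dots,\eta_N$ be Poisson processes on $K$ of intensity $\lambda/N$, independent of each other and of $X_N$. Then $\sum_i\chi_i=\Xi_{x^*}|_K$, and $\sum_i\eta_i$ has the law of $\Pi_\lambda|_K$. Fix $0\le F\le1$ and put $\omega_i:=\sum_{j<i}\eta_j+\sum_{j>i}\chi_j$, so that
\begin{equation}\label{eq:telescope}
F\Big(\sum_i\chi_i\Big)-F\Big(\sum_i\eta_i\Big)=\sum_{i=1}^N\big(F(\omega_i+\chi_i)-F(\omega_i+\eta_i)\big).
\end{equation}
Let $\E_i$ denote expectation given $(x_j,\eta_j)_{j\ne i}$, and let $p_i$ be the conditional density of $x_i$ given the other particles. Put $\Delta_i(y):=F(\omega_i+\delta_y)-F(\omega_i)\in[-1,1]$. Then
\[
\E_iF(\omega_i+\chi_i)-F(\omega_i)=\frac1N\int_K\Delta_i(y)\,p_i(x^*+N^{-1/d}y)\dd y .
\]
Let $a:=\lambda|K|/N$. With probability $ae^{-a}$ the process $\eta_i$ is a single uniform point of $K$, and with probability at most $a^2/2$ it has two or more points. Therefore
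\[
\Big|\E_iF(\omega_i+\eta_i)-F(\omega_i)-\frac1N\int_K\Delta_i(y)\,\lambda\dd y\Big|\le a(1-e^{-a})+\frac{a^2}2\le2a^2 .
\]
Take expectations in \eqref{eq:telescope} and insert the last two displays. Since each $p_i$ has the same law as $p$, we obtain \eqref{eq:replace}.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:main}

\begin{proof}
Apply \eqref{eq:replace} with $\lambda=\mu_V(x^*)$. Since $d_K\le1$, the last term there may be replaced by its square root. Integrating in $x^*$ and using the triangle inequality, we find
\[
\int_{\R^d}d_K\big(\Xi_{x^*},\Pi_{\mu_V(x^*)}\big)\dd x^*
\le|K|\,\E\|p-\mu_V\|_{L^1}+\int_K\big\|\mu_V(\cdot+N^{-1/d}y)-\mu_V\big\|_{L^1}\dd y+|K|\sqrt{\frac2N}.
\]
The first term tends to zero by Proposition \ref{p:cond}, and the second by continuity of translations in $L^1$. This proves \eqref{eq:main}.

Given a subsequence, choose $N_1<N_2<\cdots$ in it such that the integral in \eqref{eq:main} is at most $2^{-k}$ for $N=N_k$ and $K=\overline B(0,k)$. The sum over $k$ of the integrands is then finite for a.e.\ $x^*$. At each such point, $d_K(\Xi_{x^*},\Pi_{\mu_V(x^*)})\to0$ along $(N_k)$ for every compact $K$.
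\end{proof}

\section{Proof of Theorem \ref{t:point}}\label{s:point}

Here we compare $p$ with $\mu_\theta$ in the uniform norm. The splitting of the Hamiltonian and the Cauchy--Schwarz bound below are the ingredients of \cite[Proposition 2.3]{PPT}.

\begin{proof}
We start from the equation satisfied by $\mu_\theta$.

\step{1}{The thermal equilibrium measure.}
Let $\gamma_\theta\propto e^{-\theta V}$ be a probability density. By definition, $\mu_\theta$ minimizes $\theta\En(\nu)+\ent[\nu|\gamma_\theta]$. It exists by compactness and is unique by strict convexity. Compare it with $(1-t)\mu_\theta+t\nu$, use convexity of the entropy, and let $t\to0$. This shows that $\mu_\theta$ also minimizes $2\theta\int h^{\mu_\theta}\dd\nu+\ent[\nu|\gamma_\theta]$. Up to a constant, this is the entropy of $\nu$ relative to the probability density proportional to $e^{-2\theta h^{\mu_\theta}}\gamma_\theta$. Hence
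\begin{equation}\label{eq:thermal}
\mu_\theta\propto\exp\big(-\theta(2h^{\mu_\theta}+V)\big).
\end{equation}

\step{2}{A uniform bound on $p/\mu_\theta$.}
Let $Q:=N^2\En(\emp-\mu_\theta)$. Expanding $Q$ and using \eqref{eq:thermal} gives $\P_{N,\beta}=z^{-1}e^{-\beta Q}\mu_\theta^{\otimes N}$ for a constant $z$. Under $\mu_\theta^{\otimes N}$, the mean of $Q$ is $N(g(0)-\En(\mu_\theta))\le Ng(0)$. So Jensen's inequality gives
\[
\E\,e^{\beta Q}=z^{-1}\le e^{\beta Ng(0)} .
\]
By \eqref{eq:p} and \eqref{eq:thermal}, $p/\mu_\theta=e^{-u}/\int e^{-u}\dd\mu_\theta$, where $u:=2\theta h^{\emp-\mu_\theta}-2\beta g(\cdot-x_1)$. The Cauchy--Schwarz inequality for $\En$ gives $|h^\sigma|\le\sqrt{g(0)\En(\sigma)}$, and therefore
\[
2\|u\|_{L^\infty}\le4\beta\sqrt{g(0)Q}+4\beta g(0)\le\frac{\beta Q}{\sqrt N}+8g(0)\beta\sqrt N .
\]
Since $\E\,e^{\beta Q/\sqrt N}\le(\E\,e^{\beta Q})^{1/\sqrt N}$, we conclude that
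\begin{equation}\label{eq:uniform}
\E\,\|p/\mu_\theta-1\|_{L^\infty}\le\E\,e^{2\|u\|_{L^\infty}}-1\le\varepsilon_N .
\end{equation}
Thus $\E|p-\lambda|\le(1+\varepsilon_N)|\mu_\theta-\lambda|+\varepsilon_N\lambda$ at every point. Inserting this in \eqref{eq:replace} gives \eqref{eq:point}.
\end{proof}

We also recover the $L^1$ statement of \cite[Lemma 3.6]{PPT}, which the Appendix will use.

\begin{corollary}\label{c:L1}
If $\ent[\mu_V]<\infty$, then $\mu_\theta\to\mu_V$ in $L^1$ as $\theta\to\infty$.
\end{corollary}

\begin{proof}
Take $N=\lceil\theta^3\rceil$ and $\beta=\theta/N$. By \eqref{eq:uniform}, $\|\mu_\theta-\mu_V\|_{L^1}\le\varepsilon_N+\E\|p-\mu_V\|_{L^1}$, which tends to zero by Proposition \ref{p:cond}.
\end{proof}

\section{Appendix: Proof of Theorem \ref{t:counter}}\label{s:counter}

As $\theta$ increases, $\mu_\theta$ acquires the Fourier modes of $\mu_V$ roughly in order of decreasing $\widehat g$. This order is arbitrary, and rearranged Fourier series of $L^2$ functions can diverge almost everywhere, by the theorem of Kolmogorov and Zahorski.

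We borrow the classical mechanism behind such examples, associated with Ul'yanov and Olevskii: order the Haar functions by their midpoints, and give them disjoint spectra. See \cite{KS} for background and \cite{Kar,Nie} for recent constructions of this kind. Our task is to adapt it to the nonlinear equation \eqref{eq:thermal}. Put $\Phi(w):=2|w|e^{2|w|}$.

\begin{lemma}[Stability]\label{l:stable}
Let $\nu$ be a positive probability density and $c$ a constant. If the defect $w:=\log\nu+\theta(2h^\nu+V)-c$ is bounded, then $\|\nu-\mu_\theta\|_{L^1}^2\le\int\Phi(w)\dd\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:thermal}, $\ell:=\log(\nu/\mu_\theta)$ equals $w-2\theta h^{\nu-\mu_\theta}$ up to a constant. Since $\En\ge0$,
\[
J:=\int(\nu-\mu_\theta)\,\ell\le\int(\nu-\mu_\theta)\,w .
\]
Note that $(\nu-\mu_\theta)\ell\ge0$ everywhere. Where $|\ell|\ge2|w|$, the last integrand is at most $\frac12(\nu-\mu_\theta)\ell$. Elsewhere $|\nu-\mu_\theta|\le e^{2|w|}\nu$, so it is at most $\frac12\Phi(w)\nu$. Hence $J\le\int\Phi(w)\dd\nu$. Finally, $J=\ent[\nu|\mu_\theta]+\ent[\mu_\theta|\nu]\ge\|\nu-\mu_\theta\|_{L^1}^2$ by Pinsker's inequality.
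\end{proof}

\begin{lemma}[A periodic model]\label{l:model}
Let $n\ge1$, $q:=2^n-1$ and $\epsilon>0$. On the torus $\T^q=(\R/\mathbf Z)^q$ there are positive step functions $m,f_0,\dots,f_q$ of integral $1$, an even trigonometric polynomial $G\ge0$ with nonnegative coefficients, and constants $s_j>0$, $c_j\in\R$, such that
\begin{equation}\label{eq:model}
\|m-1\|_{L^2}^2=\frac1{4n},\qquad\int\min\big(\max_jf_j,\,2m\big)>\frac65,\qquad\int\Phi(w_j)f_j<\epsilon^2\quad(0\le j\le q),
\end{equation}
where $w_j:=\log f_j+2s_jG*(f_j-m)-c_j$.
\end{lemma}

\begin{proof}
We work first on $[0,1)$ and then transfer the construction to the torus.

\step{1}{Entropy minimizers on a dyadic tree.}
Call $[j2^{-n},(j+1)2^{-n})$ the $j$-th leaf, for $0\le j\le q$. For $1\le i\le q$, let $I_i$ be the dyadic interval with midpoint $i2^{-n}$. Let $\psi_i$ equal $-1$ on the left half of $I_i$, $1$ on its right half, and $0$ elsewhere. Then $1,\psi_1,\dots,\psi_q$ is an orthogonal basis of the space $\mathcal S$ of functions that are constant on leaves.

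Let $D(x)$ be the number of ones among the first $n$ binary digits of $x$, and set $m:=\frac12+\frac Dn$. Then $\int m=1$ and $\|m-1\|_{L^2}^2=\frac1{4n}$.

Let $m_j$ minimize $\ent[f]$ among probability densities $f\in\mathcal S$ with $\int(f-m)\psi_i=0$ for all $i\le j$. It is positive, because $m>0$ is a competitor and $t\log t$ has slope $-\infty$ at $0$. By Lagrange multipliers and the constraints,
\begin{equation}\label{eq:mj}
\log m_j=c_j+\sum_{i\le j}a_{ij}\psi_i,\qquad m_j-m=\sum_{i>j}b_{ij}\psi_i
\end{equation}
for some real coefficients.

We claim that $m_j\ge1+\frac D{2n}$ on the $j$-th leaf. Descend from $[0,1)$ to that leaf by halving, and follow the mean of $m_j$ over the current interval $I_i$. This mean starts at $1$.
\begin{itemize}
\item If we move to the right half, then $i\le j$. The mean increases by $|I_i|^{-1}\int m_j\psi_i=|I_i|^{-1}\int m\psi_i=\frac1{2n}$.
\item If we move to the left half, then $i>j$. Each $\psi_l$ with $l\le j$ is either constant on $I_i$ or supported in its left half. So $\log m_j$ is constant on the right half and has that same mean on the left half. By Jensen's inequality, the mean of $m_j$ does not decrease.
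\end{itemize}
There are $D$ moves to the right, which proves the claim. Since also $2m\ge1+\frac D{2n}$,
\begin{equation}\label{eq:54}
\int\min\big(\max_jm_j,\,2m\big)\ge\int\Big(1+\frac D{2n}\Big)=\frac54 .
\end{equation}

\step{2}{Disjoint spectra.}
A point $t\in\T^q$ selects a leaf as follows: start from $[0,1)$, and at $I_i$ move to the right half if and only if $t_i\in[\frac12,1)$. The selected leaf is uniformly distributed. We may therefore view the elements of $\mathcal S$ as step functions on $\T^q$, with all integrals unchanged.

The function $\psi_i$ now has mean zero in $t_i$, and depends only on those $t_l$ with $I_l\supset I_i$. If $i\ne l$ and $|I_i|\le|I_l|$, then $\psi_l$ does not depend on $t_i$. Hence the Fourier supports $S_i\subset\mathbf Z^q\setminus\{0\}$ of the $\psi_i$ are pairwise disjoint. They are symmetric, because the $\psi_i$ are real.

\step{3}{The kernel.}
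Let $F_M$ be the product Fej\'er kernel of order $M$ on $\T^q$. Define $\widehat G:=M^{-2i}\widehat{F_M}$ on $S_i$, and $\widehat G:=0$ at all other nonzero frequencies. Take $\widehat G(0)$ large enough that $G\ge0$. Then $G*\psi_i=M^{-2i}F_M*\psi_i$. Set
\[
2s_j:=M^{2j+1},\qquad f_j:=m_j-\sum_{i\le j}M^{2i-2j-1}a_{ij}\psi_i .
\]
By \eqref{eq:mj},
\[
w_j=\log\frac{f_j}{m_j}+\sum_{i\le j}a_{ij}\,(\psi_i-F_M*\psi_i)+\sum_{i>j}M^{2j+1-2i}\,b_{ij}\,F_M*\psi_i .
\]
As $M\to\infty$, we have $f_j\to m_j$ uniformly and $F_M*\psi_i\to\psi_i$ in $L^1$, with $|F_M*\psi_i|\le1$. So $w_j$ stays bounded and tends to $0$ in $L^1$. Together with \eqref{eq:54}, this gives \eqref{eq:model} for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:counter}]
We find $g$ and $V$ by a Baire category argument.

\step{1}{The space of examples.}
Let $\mathcal X$ be the set of pairs $(g,\mu)$ such that
\begin{itemize}
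\item $g$ is weakly interacting on $\R$, with $g(x)\ge e^{-\pi x^2}$ and $\widehat g(\xi)\ge e^{-\pi\xi^2}$;
\item $\mu\in L^2$ is a probability density vanishing outside $[0,1]$.
\end{itemize}
With the distance $\|\widehat g-\widehat g'\|_{L^1}+\|\mu-\mu'\|_{L^2}$, this is a nonempty complete metric space.

Let $\zeta(x):=\operatorname{dist}(x,[0,1])$. To a pair $(g,\mu)$ we attach the potential $V:=\zeta-2g*\mu+2g(0)$, which is continuous, nonnegative, and admissible with any $\alpha_0>0$. Up to a constant, $\En(\nu)+\int V\dd\nu$ equals $\En(\nu-\mu)+\int\zeta\dd\nu$. Hence $\mu_V=\mu$, which has finite entropy.

Write $T_\theta(g,\mu)$ for the thermal equilibrium measure, a continuous function by \eqref{eq:thermal}. Up to a constant, the defect of a density $\nu$ in Lemma \ref{l:stable} is
\begin{equation}\label{eq:defect}
\log\nu+\theta\zeta+2\theta\,g*(\nu-\mu).
\end{equation}
For $\nu=T_\theta(g,\mu)$ this expression is constant. Replacing $(g,\mu)$ by $(g',\mu')$ while keeping $\nu$ changes it by at most $2\theta\big(2\|g-g'\|_{L^\infty}+g(0)\|\mu-\mu'\|_{L^1}\big)$. By Lemma \ref{l:stable}, $T_\theta:\mathcal X\to L^1$ is therefore continuous.

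Let $\mathcal U_k$ be the set of pairs for which some finite set $\Theta\subset(k,\infty)$ satisfies
\begin{equation}\label{eq:Uk}
\int\min\Big(\max_{\theta\in\Theta}T_\theta(g,\mu),\,2\mu\Big)>\frac{11}{10}.
\end{equation}
By the continuity just proved, $\mathcal U_k$ is open.

\step{2}{Each $\mathcal U_k$ is dense.}
Fix $(g,\mu)\in\mathcal X$ and $\delta>0$. Choose $n$ with $\|\mu\|_{L^2}/(2\sqrt n)<\delta$, and apply Lemma \ref{l:model} with $\epsilon:=2^{-n}/20$. By Corollary \ref{c:L1}, we can choose $\tau>0$ so small that $\tau G(0)<\delta$ and, for all $j$,
\[
\theta_j:=s_j/\tau>k,\qquad\|\nu_j-\mu\|_{L^1}<\epsilon,\quad\text{where }\nu_j:=T_{\theta_j}(g,\mu).
\]
All these objects now stay fixed, and a parameter $L$ tends to infinity.

Let $\phi_L(x):=(Lx,L^2x,\dots,L^qx)\in\T^q$. For $a\in L^1(\R)$ and Riemann integrable $F$ on $\T^q$,
\begin{equation}\label{eq:equi}
\int_\R a\,(F\circ\phi_L)\to\int_\R a\int_{\T^q}F .
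\end{equation}
For characters this is the Riemann--Lebesgue lemma. The general case follows by reducing to $a\ge0$ and real $F$, and squeezing $F$ between trigonometric polynomials. Define
\[
g_L(x):=g(x)+\tau e^{-x^2/L}G(\phi_L(x)),\qquad\mu_L\propto\mu\,(m\circ\phi_L),\qquad\nu_{j,L}\propto\nu_j\,(f_j\circ\phi_L),
\]
where the last two are normalized to be probability densities. By \eqref{eq:equi}, the normalizing constants tend to $1$, and $\|\mu_L-\mu\|_{L^2}\to\|\mu\|_{L^2}\|m-1\|_{L^2}<\delta$. The function $g_L-g$ is even and nonnegative, and its Fourier transform is nonnegative with integral $\tau G(0)<\delta$. So for large $L$, the pair $(g_L,\mu_L)$ lies in $\mathcal X$, within $2\delta$ of $(g,\mu)$.

We next compute the defect of $\nu_{j,L}$ for the pair $(g_L,\mu_L)$ at $\theta=\theta_j$. Put $\sigma_L:=\nu_{j,L}-\mu_L$, so that $|\sigma_L|\le C(\nu_j+\mu)$ with $C$ independent of large $L$. We have
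\[
g_L*\sigma_L(x)=g*\sigma_L(x)+\tau\int e^{-(x-y)^2/L}\,G\big(\phi_L(x)-\phi_L(y)\big)\,\sigma_L(y)\dd y .
\]
Fix $x$. By \eqref{eq:equi}, the first term tends to $g*(\nu_j-\mu)(x)$. In the integral, dominated convergence lets us drop the Gaussian factor at a cost $o(1)$. Expanding $G$ into its finitely many characters and applying \eqref{eq:equi} to each, we see that the integral equals $\big(G*(f_j-m)\big)(\phi_L(x))+o(1)$.

Now $\log\nu_j+\theta_j\zeta+2\theta_j\,g*(\nu_j-\mu)$ is constant, and $\theta_j\tau=s_j$. So, up to a constant, the defect \eqref{eq:defect} of $\nu_{j,L}$ equals $w_j\circ\phi_L+r_L$, where $r_L$ is bounded uniformly in $x$ and $L$ and tends to zero pointwise. Since $\Phi$ is locally Lipschitz, Lemma \ref{l:stable}, dominated convergence and \eqref{eq:equi} give
\[
\limsup_{L\to\infty}\|T_{\theta_j}(g_L,\mu_L)-\nu_{j,L}\|_{L^1}^2\le\int_{\T^q}\Phi(w_j)f_j<\epsilon^2 .
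\]
Also by \eqref{eq:equi}, $\|\nu_{j,L}-\mu\,(f_j\circ\phi_L)\|_{L^1}\to\|\nu_j-\mu\|_{L^1}<\epsilon$. Thus, for large $L$, each of the $2^n$ densities $T_{\theta_j}(g_L,\mu_L)$ is within $2\epsilon$ of $\mu\,(f_j\circ\phi_L)$ in $L^1$. A last application of \eqref{eq:equi} yields
\[
\liminf_{L\to\infty}\int\min\Big(\max_jT_{\theta_j}(g_L,\mu_L),\,2\mu_L\Big)\ge\int_{\T^q}\min\big(\max_jf_j,\,2m\big)-2^{n+1}\epsilon>\frac{11}{10}.
\]
Hence $(g_L,\mu_L)\in\mathcal U_k$ for large $L$.

\step{3}{Choice of the temperatures.}
By Baire's theorem there is a pair $(g,\mu)\in\bigcap_k\mathcal U_k$. Fix it, and write $\mu_\theta=T_\theta(g,\mu)$ again. List the corresponding finite sets $\Theta_1,\Theta_2,\dots$ one after another, to obtain a sequence $\vartheta_l\to\infty$. If $\mu_{\vartheta_l}\to\mu$ a.e.\ on $[0,1]$, the integrals in \eqref{eq:Uk} would tend to $1$ by dominated convergence, which is impossible. So there is a set $A\subset[0,1]$ of positive measure on which $\mu_{\vartheta_l}(x^*)\not\to\mu(x^*)$.

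For fixed $l$, apply \eqref{eq:point} with $\beta=\vartheta_l/N$, $K=[0,1]$ and $\lambda=\mu_{\vartheta_l}(x^*)$. Since $\mu_{\vartheta_l}$ is continuous, the right side tends to zero as $N\to\infty$, uniformly in $x^*\in[0,1]$. We can therefore choose strictly increasing integers $N_l\ge\vartheta_l^3$ such that
\[
\sup_{x^*\in[0,1]}\Big|\P_{N_l,\vartheta_l/N_l}\big(\Xi_{x^*}(K)=0\big)-e^{-\mu_{\vartheta_l}(x^*)}\Big|\le\frac1l .
\]
Set $\beta_N:=\vartheta_l/N$ for $N_l\le N<N_{l+1}$, and $\beta_N:=1/N$ for $N<N_1$. Then $N\beta_N\to\infty$ and $\beta_N\le N^{-2/3}$.

For $x^*\in A$, the probability that $\Xi_{x^*}(K)=0$ does not tend to $e^{-\mu_V(x^*)}$. Since $\Pi_{\mu_V(x^*)}$ almost surely has no point on $\partial K$, this rules out weak convergence of $\Xi_{x^*}$ to $\Pi_{\mu_V(x^*)}$.
\end{proof}

\end{document}
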